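# Proximal policy learning with unknown heavy-tailed bridges: minimax regret at every horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the minimax regret of sequential policy learning under latent confounding when both proximal bridges are unknown and the cumulative bridge weights may have infinite variance. Bai, Fang and Chen (2026) bounded this regret at a fixed horizon, conditionally on a cap-calibration inequality and up to several nuisance remainders. We assume instead that the latent and observed states are jointly Markov and that the bridges belong to given candidate classes. A max–min learner based on a tapered score then attains an explicit rate with a universal constant, with no calibration hypothesis and no nuisance remainder. Only the weights of the optimal policy enter the rate, and their tails need not be known. A matching lower bound holds for every horizon, discount sequence and overlap profile. The rate can differ by powers of the horizon from both the maximum and the sum of the stagewise rates. At the boundary of finite variance a logarithmic factor is necessary, and the complexity of either bridge class alone forces a first-order loss. Without the Markov condition, we obtain a remainder-free fixed-horizon bound when all candidate weights have polynomial tails.

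**Keywords:** sequential policy learning; proximal causal inference; limited overlap; heavy tails; minimax regret

**Mathematics Subject Classification:** 62C20, 62D20, 60G42, 68T05

**Notation.** There are $n$ independent trajectories with $T$ stages. At stage $t$, $H_t$ is the observed history, $U_t$ the latent state, $A_t$ the action, and $Z_t,W_t$ the action-side and outcome-side proxies. The reward $Y_t$ is recorded after discounting and satisfies $|Y_t|\le b_t$ for known $b_t>0$; geometric discounting corresponds to $b_t=B\gamma^{t-1}$. Put $R_t=\sum_{s\ge t}b_s$, $R_{T+1}=0$ and $\psi_a(y)=\min(ay^2,|y|)$. The behavior law and the empirical law are $P$ and $P_n$, and $\mathbb E(X;E)$ means $\mathbb E(X\mathbf 1_E)$. The letters $c,C$ denote positive universal constants. Suprema are assumed measurable.

## 1. Introduction

Proxy variables can identify the value of a treatment policy when confounders are unobserved [2–4]. Identification uses an outcome bridge in place of the regression function and a treatment bridge in place of the inverse propensity. Over several stages the treatment bridges are multiplied together, and the resulting weights can be signed and heavy tailed.

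Bai, Fang and Chen [1] studied regret when the stage-$t$ weight has a tail of order $u^{-1-\alpha_t}$. Their main result, Theorem 6.2 of [1], bounds the regret by a horizon-dependent multiple of a sum of stagewise rates and nuisance remainders. It assumes that the selected caps satisfy an oracle inequality. Their lower bound is a maximum over stages and involves only policy complexity. They leave open the calibration of the caps, the estimation of infinite-variance bridges, and growing horizons.

Other work addresses parts of this problem. Kallus et al. [5] showed that a one-stage effect can be estimated without completeness when two classes contain square-integrable bridges, and Shi et al. [6] developed minimax estimators for partially observed decision processes. Jiang and Huang [7] analyzed policy selection through a max–min value bound, and our objective is a penalized version of theirs. Lu et al. [8] obtained root-$n$ regret under confounding and partial coverage, and Kuang et al. [9] studied horizon dependence for tabular confounded evaluation. Without latent confounding, weak overlap has been treated by pessimism and clipping in one-stage policy learning [10, 11], and by truncation under nuisance-rate conditions in evaluation [12, 13]. Sakaguchi [14] gives horizon-explicit upper bounds for dynamic regimes under an overlap condition. We know of no earlier regret bounds that match uniformly in the horizon for general stagewise weight tails.

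Let $\omega_t^\star$ be the cumulative weight of the optimal policy, and let $d$ be the logarithm of the number of candidate policy–bridge triples. Our results concern the rate

$$\rho(x)=\inf_{\lambda>0}\Big\{\frac x\lambda+\sum_{t=1}^T b_t\,\mathbb E\min\big(\lambda R_t\,\omega_t^{\star2},\,|\omega_t^\star|\big)\Big\}\tag{1.1}$$

at $x$ of order $d/n$. There are four contributions. First, one learner has regret at most $C\rho(x)$ without knowing the tails (Theorem 6.3). It needs no completeness, ill-posedness bound, nuisance rate or calibration inequality. Second, this is the minimax rate for every horizon and overlap profile (Theorem 6.1 and Corollary 6.1), which closes the gap between the maximum and the sum in [1]. Third, the complexity of each bridge class is unavoidable even when the other two classes have at most three elements (Theorem 6.2). Fourth, the remainders and the calibration hypothesis can also be removed without our Markov condition, provided the tail condition covers all candidates (Proposition 6.1).

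The main device is a change in how weights are regularized. We discard the remaining corrections of a trajectory once either its weight or its running score becomes large. This leaves the score exactly unbiased at the true outcome bridge, and it permits a martingale analysis whose constants do not depend on $T$.

## 2. Problem formulation

### 2.1. Trajectories and regret

We observe $n$ independent copies of $(H_t,Z_t,W_t,A_t,Y_t)_{t\le T}$, with finite action sets. A deterministic policy $\pi$ selects $\pi_t(H_t)$ at stage $t$, and $V(\pi)$ is the mean of $\sum_tY_t$ when it is followed. For a class $\Pi$ with best element $\pi^\star$, set $\mathrm{Reg}(\pi)=V(\pi^\star)-V(\pi)$. Regret is at most $2R_1$. We shall often use

$$R_t^2-R_{t+1}^2\le2b_tR_t,\qquad\text{and hence}\qquad\sum_{t\ge s}b_tR_t\ge R_s^2/2.\tag{2.1}$$

### 2.2. Latent states and candidate bridges

Let $\mathcal F_t$ be generated by $(U_t,H_t)$ and all variables of earlier stages. Let $\mathcal F_{T+1}$ be generated by all variables.

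**Assumption 2.1** (Latent state and negative controls)**.** Given $\mathcal F_t$, the pair $(Z_t,A_t)$ is independent of $W_t$, and their laws depend only on $(U_t,H_t)$. Given $\mathcal F_t$ and $(Z_t,A_t,W_t)$, the law of $(Y_t,U_{t+1},H_{t+1})$ depends only on $(U_t,H_t,W_t,A_t)$. Following $\pi$ replaces $A_t$ by $\pi_t(H_t)$ in this last kernel.

Let $v_t^\pi$ be the mean of $\sum_{s\ge t}Y_s$ given $(U_t,H_t)$ when $\pi$ is followed from stage $t$. Then $|v_t^\pi|\le R_t$, $v_{T+1}^\pi=0$ and $V(\pi)=\mathbb Ev_1^\pi$.

The learner is given a class $\mathcal H$ of sequences $h=(h_t)$ with $|h_t|\le R_t$, and a class $\mathcal Q$ of sequences $q=(q_t)$ of arbitrary real functions. For $\pi\in\Pi$ and $q\in\mathcal Q$ define

$$\omega_0=1,\qquad\omega_t=\omega_{t-1}\,\mathbf 1\{A_t=\pi_t(H_t)\}\,q_t(Z_t,A_t,H_t).$$

Let $\mathcal E_t^\pi$ be the event that $A_s=\pi_s(H_s)$ for all $s<t$.

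**Assumption 2.2** (Realizability)**.**

(a) For each $\pi\in\Pi$ there is $h^\pi\in\mathcal H$ such that, for all $t$,
$$\mathbb E\{h_t^\pi(W_t,\pi_t(H_t),H_t)\mid U_t,H_t\}=v_t^\pi\quad\text{a.s. on }\mathcal E_t^\pi.$$

(b) There is $q^\star\in\mathcal Q$ such that the weights $\omega_t^\star$ of $(\pi^\star,q^\star)$ are integrable and, for all $t$,
$$\mathbb E[\mathbf 1\{A_t=\pi_t^\star(H_t)\}\,q_t^\star(Z_t,A_t,H_t)\mid U_t,H_t]=1\quad\text{a.s. on }\mathcal E_t^{\pi^\star}.$$

**Remark 2.1.** Under Assumption 2.1 these are the latent bridge equations of [1], and the bounds $B_Y,B_h$ of [1] are covered by $b_t=\max(B_Y,B_h)\gamma^{t-1}$. Bridges need not be unique, and policies other than $\pi^\star$ need no overlap. Assumption 2.1 is stronger than the conditions of [1] in that it makes $(U_t,H_t)$ a Markov state. It holds in the controlled benchmark of [1], and Section 6.5 dispenses with it.

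## 3. Proximal identities for general weights

Fix $\pi$ and $h$, and write $\bar h_t=h_t(W_t,\pi_t(H_t),H_t)$. For a sequence $w$ with $w_0=1$, define the running score

$$N_t(w)=\sum_{s\le t}\{w_sY_s+(w_{s-1}-w_s)\bar h_s\},\qquad N_0(w)=0.$$

The nested proximal score of [1] is $N_T(\omega)$. Put $v_t=v_t^\pi$, $\varepsilon_t=Y_t+v_{t+1}-v_t$ and $\Delta_t=\bar h_t-v_t$. Comparing increments gives

$$N_t(w)+w_tv_{t+1}=v_1+\sum_{s\le t}\{w_s\varepsilon_s+(w_{s-1}-w_s)\Delta_s\}.\tag{3.1}$$

Assumption 2.1 implies

$$\mathbb E(\varepsilon_t\mid\mathcal F_t,Z_t,A_t)=0\quad\text{on }\{A_t=\pi_t(H_t)\}.\tag{3.2}$$

Assumptions 2.1 and 2.2 are in force until Section 6.5.

**Lemma 3.1** (Exactness at the outcome bridge)**.** *Suppose each $w_t$ is bounded, is measurable with respect to $(\mathcal F_t,Z_t,A_t)$, and vanishes outside $\mathcal E^\pi_{t+1}$. If $h=h^\pi$, then $\mathbb EN_T(w)=V(\pi)$.*

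*Proof.* Since $W_t$ is independent of $(Z_t,A_t)$ given $\mathcal F_t$, we have $\mathbb E(\Delta_t\mid\mathcal F_t,Z_t,A_t)=0$ on $\mathcal E_t^\pi$. Together with (3.2), this shows that each summand in (3.1) has mean zero. □

**Lemma 3.2** (Growth of the true weights)**.** *The sequence $(\omega_t^\star,\mathcal F_{t+1})_{t\ge0}$ is a martingale. For $0\le s\le t$, $E\in\mathcal F_{s+1}$ and $a>0$,*
$$\mathbb E\{\psi_a(\omega_s^\star);E\}\le2\,\mathbb E\{\psi_a(\omega_t^\star);E\}.$$

*Proof.* The martingale property follows from Assumptions 2.1 and 2.2(b). Consider the function equal to $ay^2/2$ for $|y|\le1/a$ and to $|y|-1/(2a)$ otherwise. It is convex and lies between $\psi_a/2$ and $\psi_a$. Apply the conditional Jensen inequality to it. □

## 4. Cumulative tapering

### 4.1. Tapered score

For a triple $(\pi,q,h)$ and $0<\lambda\le1/R_1$, define

$$J_t=\max_{1\le s\le t}\max\{R_s|\omega_s|,\ \tfrac12|N_{s-1}(\omega)|\},\qquad\widetilde w_t^\lambda=\omega_t\min\{1,(2-\lambda J_t)_+\}.$$

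The tapered score is $\Psi^\lambda_{\pi,q,h}=N_T(\widetilde w^\lambda)$. Since $N_T$ is affine in the weights, it is an average of stopped scores:

$$\Psi^\lambda_{\pi,q,h}=\int_1^2N_T(w^{\lambda/a})\,da,\qquad w_t^\lambda=\omega_t\mathbf 1(\lambda J_t\le1).\tag{4.1}$$

Put $K(\lambda)=\sum_tb_t\,\mathbb E\psi_{\lambda R_t}(\omega_t^\star)$, the sum in (1.1). The proof below uses two stopping times in the manner of Gundy's martingale decomposition [16], and a telescoping of variances of the kind used in [17].

**Proposition 4.1** (Envelope, bias and second moment)**.** *Let $0<\lambda\le1/R_1$.*

*(a) For all $(\pi,q,h)$, $|\Psi^\lambda_{\pi,q,h}|\le12/\lambda$.*

*(b) For all $(\pi,q)$, $\mathbb E\Psi^\lambda_{\pi,q,h^\pi}=V(\pi)$.*

*(c) For all $h\in\mathcal H$,*
$$|\mathbb E\Psi^\lambda_{\pi^\star,q^\star,h}-V(\pi^\star)|+\lambda\,\mathbb E(\Psi^\lambda_{\pi^\star,q^\star,h})^2\le CK(\lambda).$$

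*Proof.* By (4.1), Jensen's inequality and the monotonicity of $K$, it suffices to prove the three claims for $\Phi=N_T(w^\lambda)$, with $6/\lambda$ in (a).

Let $t_0$ be the last stage with $\lambda J_{t_0}\le1$. If there is none, $|\Phi|=|\bar h_1|\le1/\lambda$. Otherwise $|N_{t_0-1}|\le2/\lambda$, the increment at $t_0$ has size at most $3/\lambda$, the next has size at most $1/\lambda$, and all later increments vanish. This proves (a). Part (b) follows from Lemma 3.1. For (c), write $\omega=\omega^\star$ and $K=K(\lambda)$.

*Step 1: the first large weight.* Let $\tau=\min\{t\ge1:\lambda R_t|\omega_t|>1\}$, with $\min\emptyset=\infty$. On $\{\tau=s\}$, (2.1) gives
$$\sum_{t\ge s}b_t\psi_{\lambda R_t}(\omega_s)\ge|\omega_s|\sum_{t\ge s}b_tR_t/R_s\ge R_s|\omega_s|/2.$$
Lemma 3.2 therefore yields
$$\beta:=\sum_sR_s\,\mathbb E(|\omega_s|;\tau=s)\le4\sum_tb_t\sum_{s\le t}\mathbb E\{\psi_{\lambda R_t}(\omega_t);\tau=s\}\le4K.\tag{4.2}$$

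*Step 2: a martingale decomposition.* Put
$$u_t=\omega_t\mathbf 1(t<\tau),\qquad\bar u_t=\mathbb E(u_t\mid\mathcal F_t),\qquad e_t=\mathbb E\{\omega_t\mathbf 1(\tau=t)\mid\mathcal F_t\}.$$
The martingale property gives $\bar u_t=u_{t-1}-e_t$, and $\sum_tR_t\mathbb E|e_t|\le\beta$. We have $R_t|u_{t-1}|\le1/\lambda$ and $\lambda R_tu_t^2\le\psi_{\lambda R_t}(\omega_t)$. Hence
$$u_{t-1}^2-\bar u_t^2\le\frac{2|e_t|}{\lambda R_t},\qquad\sum_tb_tR_t\,\mathbb Eu_t^2\le\frac K\lambda.\tag{4.3}$$
By (3.1), $N_t(u)+u_tv_{t+1}=M_t+D_t$, where $M=M'+M''$ and
$$M_t'=v_1+\sum_{s\le t}u_s\varepsilon_s,\qquad M_t''=\sum_{s\le t}(\bar u_s-u_s)\Delta_s,\qquad D_t=\sum_{s\le t}e_s\Delta_s.$$
Both $M'$ and $M''$ are bounded martingales for $(\mathcal F_{t+1})$. For $M'$ this is (3.2). For $M''$, note that $\Delta_s$ is determined by $(\mathcal F_s,W_s)$ and that $\mathbb E(u_s\mid\mathcal F_s,W_s)=\bar u_s$. Since $|\Delta_s|\le2R_s$, we also have $\mathbb E\max_t|D_t|\le2\beta\le8K$.

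By (3.2), $\mathbb Eu_s^2\varepsilon_s^2=\mathbb Eu_s^2\{(Y_s+v_{s+1})^2-v_s^2\}$. Moreover $(Y_s+v_{s+1})^2\le2b_sR_s+v_{s+1}^2$. Summation by parts gives
$$\mathbb E(M_T')^2\le2\sum_sb_sR_s\,\mathbb Eu_s^2+\sum_s\mathbb E\,v_s^2(u_{s-1}^2-u_s^2)\le\frac{2K+2\beta}\lambda.$$
The last step uses $\mathbb E(u_s^2\mid\mathcal F_s)\ge\bar u_s^2$ and (4.3). Similarly, by (4.3) and (2.1),
$$\mathbb E(M_T'')^2\le4\sum_sR_s^2\,\mathbb E(u_s^2-\bar u_s^2)\le4\sum_s(R_s^2-R_{s+1}^2)\,\mathbb Eu_s^2+\frac{8\beta}\lambda\le\frac{8K+8\beta}\lambda.$$
With (4.2), we obtain $\mathbb EM_T^2\le100K/\lambda$.

*Step 3: the first large running score.* Let $\sigma=T\wedge\min\{t\ge1:\lambda|N_t(u)|>2\}$. Before $\tau$ the processes $N(u)$ and $N(\omega)$ agree, so $w_t^\lambda=u_t\mathbf 1(t\le\sigma)$. It follows that
$$\Phi=M_\sigma+\xi,\qquad\xi=D_\sigma+u_\sigma\Delta_{\sigma+1}\mathbf 1(\sigma<T).$$
Optional stopping gives $\mathbb EM_\sigma=V(\pi^\star)$ and $\mathbb EM_\sigma^2\le100K/\lambda$.

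On $\{\sigma<T\}$ we have $|M_\sigma+D_\sigma|\ge|N_\sigma(u)|-|u_\sigma v_{\sigma+1}|>1/\lambda$. Markov's inequality gives
$$P(\sigma<T)\le4\lambda^2\mathbb EM_\sigma^2+2\lambda\mathbb E|D_\sigma|\le416\lambda K.$$
As $|u_\sigma\Delta_{\sigma+1}|\le2/\lambda$, we get $\mathbb E|\xi|\le840K$, which bounds the bias.

Finally, either $|\Phi|\le2|M_\sigma|$ or $|\Phi|\le2|\xi|$. By (a), $\Phi^2\le4M_\sigma^2+12|\xi|/\lambda$, which bounds the second moment. □

### 4.2. Uniform fluctuation

Let $\mathcal S$ be a class of functions with values in $[-1,1]$. Let $\mathcal N$ bound its $L_1(Q)$ covering number at radius $1/n$, for every empirical measure $Q$ on $2n$ points. For $\delta\in(0,1)$ set
$$x=\{6+\log(4\mathcal N/\delta)\}/n.\tag{4.4}$$
The next lemma is a standard offset symmetrization; compare [18].

**Lemma 4.1** (Uniform deviation)**.** *Write $s(f)=\min(Pf^2,P_nf^2)$. With probability at least $1-\delta$, every $f\in\mathcal S$ satisfies*
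$$|P_nf-Pf|\le4s(f)+5x,\qquad\max(Pf^2,P_nf^2)\le3s(f)+4x.$$

*Proof.* Let $g$ range over one of the four classes $\pm\mathcal S$ and $\pm\{f^2/2:f\in\mathcal S\}$. Each has covering number at most $\mathcal N$. Put $\Gamma=n\sup_g(P_ng-Pg-P_ng^2-Pg^2)$. Let $g_i$ and $g_i'$ be the values of $g$ on the sample and on an independent copy, and let $\epsilon_i$ be independent fair signs. Jensen's inequality and symmetry give
$$\mathbb Ee^\Gamma\le\mathbb E\sup_g\exp\sum_i\{\epsilon_i(g_i-g_i')-g_i^2-g_i'^2\}.$$
Passing to a cover of the $2n$ points changes the exponent by at most 6. For fixed $g$, the mean over the signs is at most one, because $(g_i-g_i')^2/2\le g_i^2+g_i'^2$. Thus $\mathbb Ee^\Gamma\le e^6\mathcal N$, and $\Gamma\le nx$ for all four classes with probability at least $1-\delta$.

The squared classes then give $|P_nf^2-Pf^2|\le(P_nf^2+Pf^2)/2+2x$, which is the second claim. Inserting it in $|P_nf-Pf|\le P_nf^2+Pf^2+x$ gives the first. □

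## 5. The learning procedure

### 5.1. Max–min objective

Fix a finite grid $\mathcal G\subset(0,1/R_1]$. The default is
$$\mathcal G_n=\{2^{-j}/R_1:0\le j\le\lceil\log_2n\rceil\}.$$
Let $\mathcal S$ consist of the functions $\lambda\Psi^\lambda_{\pi,q,h}/12$ with $(\pi,q,h,\lambda)\in\Pi\times\mathcal Q\times\mathcal H\times\mathcal G$, and define $x$ by (4.4). Set
$$\underline V(\pi)=\sup_{q\in\mathcal Q,\ \lambda\in\mathcal G}\ \inf_{h\in\mathcal H}\Big\{P_n\Psi^\lambda_{\pi,q,h}-\frac\lambda3P_n(\Psi^\lambda_{\pi,q,h})^2-\frac{60x}\lambda\Big\}.\tag{5.1}$$
The learner returns $\widehat\pi\in\Pi$ with $\underline V(\widehat\pi)\ge\sup_\pi\underline V(\pi)-\epsilon_{\rm opt}$. The max–min form follows [7], and the second-moment penalty is in the spirit of [19]. No tail parameter is an input.

### 5.2. Complexity of the score class

For finite classes we may take $\mathcal N=|\Pi||\mathcal Q||\mathcal H||\mathcal G|$. Classes of Vapnik–Chervonenkis (VC) type, as considered in [1], are also covered.

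**Proposition 5.1** (VC-type classes)**.** *Let $y_t$ be $\lambda R_t\omega_t$ clipped to $[-2,2]$, and let $z_t=\bar h_t/R_t$. Suppose that, for each $\lambda\in\mathcal G$, the classes of functions $y_t$ and $z_t$ have uniform $L_1$ covering numbers at most $(a_0/\epsilon)^{d_t}$ for $0<\epsilon<1$. Then one may take*
$$\log\mathcal N\le\log|\mathcal G|+2\log(4a_0T^2n)\sum_td_t.$$

*Proof.* With $R_0=R_1$ and $y_0=\lambda R_1$, define
$$B_t(y,z)=\sum_{s\le t}\{y_sY_s/R_s+(y_{s-1}R_s/R_{s-1}-y_s)z_s\}.$$
Put $j_t=\max_{1\le s\le t}\max\{|y_s|,|B_{s-1}|/2\}$ and $\widetilde y_t=y_t\min\{1,(2-j_t)_+\}$, with $\widetilde y_0=y_0$. Before the first clipped stage, $j_t=\lambda J_t$. From that stage on, both are at least 2. Hence $\lambda\Psi^\lambda=B_T(\widetilde y,z)$.

On $[-2,2]^T\times[-1,1]^T$ with the $\ell_1$ norm, $B_t$ is 4-Lipschitz and $j_t$ is 2-Lipschitz. So $B_T(\widetilde y,z)$ is $20T$-Lipschitz in $(y,z)$. It now suffices to cover each of the $2T$ coordinates at radius $1/(4T^2n)$. □

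## 6. Minimax regret theory

### 6.1. Model class and rate

An *overlap profile* is a random vector $L$ with $8\le L_1\le\dots\le L_T<\infty$. For $\kappa\ge1$, let $\mathcal P(L,\kappa)$ contain the laws that satisfy Assumptions 2.1–2.2 and
$$\mathbb E(|\omega_t^\star|;\,|\omega_t^\star|>u)\le\kappa\,\mathbb P(L_t>u)\qquad(u\ge0,\ t\le T).\tag{6.1}$$
Without confounding, $L_t$ plays the role of the cumulative inverse propensity along trajectories of $\pi^\star$. The constant $\kappa$ allows for signed weights. Define
$$\mathfrak M_n(d)=\sup_{\log(|\Pi||\mathcal Q||\mathcal H|)\le d}\ \inf_{\widehat\pi}\ \sup_{P\in\mathcal P(L,\kappa)}\mathbb E\,\mathrm{Reg}(\widehat\pi).$$
The first supremum is over sample spaces and finite classes, and learners take values in $\Pi$.

With $k_t(a)=\mathbb E\psi_a(\omega_t^\star)$, the pooled and stagewise rates are given by
$$K(\lambda)=\sum_tb_tk_t(\lambda R_t),\qquad\rho(x)=\inf_{\lambda>0}\Big\{\frac x\lambda+K(\lambda)\Big\},\qquad\rho_t(x)=\inf_{a>0}\Big\{\frac xa+k_t(a)\Big\}.$$
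Define $K^L,\rho^L,\rho_t^L$ in the same way from $k_t^L(a)=\mathbb E\min(1,aL_t)$. Since $k_t(a)=a\int_0^{1/a}\mathbb E(|\omega_t^\star|;|\omega_t^\star|>u)\,du$, condition (6.1) implies $K\le\kappa K^L$. Monotonicity of $K$ gives, for every $\lambda>0$,
$$\min\{x/\lambda,K(\lambda)\}\le\rho(x)\le x/\lambda+K(\lambda).\tag{6.2}$$
Also $\rho(\theta x)\ge\theta\rho(x)$ for $0<\theta\le1$. Both facts hold for each of the rates just defined.

**Lemma 6.1** (Comparison with stagewise rates)**.** *We have*
$$\tfrac14\max_tR_t\rho_t(x)\le\rho(x)\le6\sum_tb_t\rho_t(x),$$
*and likewise with superscript $L$.*

*Proof.* Both families satisfy $k_t\le2k_s$ for $t\le s$, and $k_t(\theta a)\ge\theta k_t(a)$ for $\theta\le1$. By (2.1), $K(\lambda)\ge R_tk_t(\lambda R_t)/4$, which gives the lower bound.

For the upper bound, put $\Sigma=\sum_sb_s\rho_s$, so that $\Sigma\ge R_t\rho_t/2$ for every $t$. Choose $a_t$ with $x/a_t+k_t(a_t)\le2\rho_t$, and let $\lambda=x/(4\Sigma)$. Then $\lambda R_t\le x/(2\rho_t)\le a_t$. Hence $K(\lambda)\le2\Sigma$ and $\rho\le6\Sigma$. □

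### 6.2. Longitudinal lower bound

Embedding a one-stage problem, as in [1], gives only a maximum over stages. We use all stages at once, through a reward sign that is redrawn at random times.

**Theorem 6.1** (Lower bound at every horizon)**.** *For all $n$, $T$, $(b_t)$, $L$, $\kappa\ge1$ and $d\ge\log4$,*
$$\mathfrak M_n(d)\ge c\,\rho^L(d/n).$$

*Proof.* Let $m=\lfloor d/\log4\rfloor$, so $m\ge d/3$. The function $\lambda K^L(\lambda)$ increases continuously from 0 to $\infty$. Choose $\lambda$ with $\lambda K^L(\lambda)=m/n$, and put
$$p_t=\frac{b_t}{2R_t},\qquad g_t=\tfrac12\min(1,\lambda R_tL_t).$$

The baseline history is $(L,I)$, with $I$ uniform on $\{1,\dots,m\}$ and independent of $L$. Latent states and proxies are constant. Fix $\theta\in\{-1,1\}^m$, and set $L_0=1$ and $S_0=0$.

While all earlier actions equal 1, the logger takes $A_t=1$ with probability $L_{t-1}/L_t$. If it does, then with probability $p_t$ a fresh sign $S_t\in\{-1,1\}$ is drawn with mean $\theta_Ig_t$, and otherwise $S_t=S_{t-1}$. The reward is $b_tS_t$. From the first action 0 onward all rewards are zero, and all later logged actions equal 1. The history records these variables.

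Let $\Pi$ contain the $2^m$ policies that apply an arbitrary function of $I$ at stage 1 and take action 1 afterwards. Let $\mathcal Q$ contain only the known inverse propensities. Let $\mathcal H$ contain the action-value sequence for each $\theta$. Then Assumptions 2.1–2.2 hold, and $|\Pi||\mathcal Q||\mathcal H|\le4^m$.

On a treated cell, $\omega_t$ equals $L_t$ with conditional probability $1/L_t$ and is otherwise zero. On an untreated cell, $\omega_t\in[0,8/7]$ has mean one. So every policy satisfies (6.1) with $\kappa=1$.

A sign drawn at stage $t$ survives to a stage $s>t$ with probability
$$\prod_{j=t+1}^s(1-p_j)\ge\frac12\prod_{j=t+1}^{s-1}\frac{R_{j+1}}{R_j}\ge\frac{R_s}{2R_t},$$
and the final bound also holds for $s=t$. By (2.1), treating cell $i$ has conditional value $\theta_iG$, where
$$G\ge\sum_tp_t\,\mathbb Eg_t\,\frac{R_t}4=\frac{K^L(\lambda)}{16}.$$
Each wrongly assigned cell costs $G/m$.

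For $g\le1/2$, the Kullback–Leibler divergence between signs with means $g$ and $-g$ is at most $4g^2$. Reveal the redraw times to the learner. By the chain rule, two values of $\theta$ that differ in one coordinate have $n$-sample divergence at most
$$\frac nm\sum_tp_t\,\mathbb E\frac{4g_t^2}{L_t}\le\frac{n\lambda K^L(\lambda)}{2m}=\frac12.$$
By Pinsker's inequality their total variation distance is at most $1/2$. Under a uniform $\theta$, each cell is therefore wrongly assigned with probability at least $1/4$, as in Assouad's lemma [20]. The average regret is at least $G/4\ge K^L(\lambda)/64$. Finally, (6.2) gives $\rho^L(d/n)\le3\rho^L(m/n)\le6K^L(\lambda)$. □

### 6.3. Lower bounds from the bridge classes

The bounds of [1] match when score complexity is comparable to policy complexity. The next theorem shows that policy complexity alone cannot control the regret. Part (a) is related to the result of Foster et al. [15] that a two-element value class does not suffice for offline reinforcement learning.

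**Theorem 6.2** (Each bridge class has a first-order cost)**.** *Fix a stage $t$ and an integer $m\ge2$. There are classes with $|\Pi|=2$ of each of the following sizes:*

*(a) $|\mathcal Q|=m$ and $|\mathcal H|=3$;*

*(b) $|\mathcal Q|=2$ and $|\mathcal H|=2m+1$;*

*such that*
$$\inf_{\widehat\pi}\sup_{P\in\mathcal P(L,1)}\mathbb E\,\mathrm{Reg}(\widehat\pi)\ge\frac{R_t}{96}\,\rho_t^L\Big(\frac{\log m}n\Big).$$

*Proof.* Put $x_0=(\log m)/n$ and choose $a$ with $a\,k_t^L(a)=x_0/2$. Write $\ell=L_t$ and $g=\min(1,a\ell)/4$.

*The base model.* The history contains $L$, and the distributions below are conditional on it. At stages other than $t$ the action is always 1, and the proxies and latent state are constant. The two policies differ only in the stage-$t$ action $A$.

At stage $t$, let $U$ be a sign with $P(U=1)=3/4$, and let $\zeta$ be an independent fair sign. Set
$$P(A=1\mid\zeta,U)=\begin{cases}2/\ell,&\zeta=1,\\2/(3\ell),&\zeta=-1,\ U=1,\\6/\ell,&\zeta=-1,\ U=-1.\end{cases}$$
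Thus treatment is randomized when $\zeta=1$ and confounded when $\zeta=-1$. Given $U$, and independently of $(\zeta,A)$, draw signs $(\nu,S')$ with probabilities $\{1+gU(\nu+S')\}/4$. For an unknown sign $\theta$, put $S=\theta AS'$. Rewards are zero before stage $t$ and equal $b_sS$ at stages $s\ge t$. Later histories contain $S$.

Treating has value $\theta R_t\mathbb Eg/2=\theta R_tk_t^L(a)/8$, and not treating has value zero. The untreated policy has outcome bridge zero. The treated policy has outcome bridge
$$h_s=\theta R_tg/2\quad(s<t),\qquad h_t=\theta R_t\nu,\qquad h_s=R_sS\quad(s>t).$$
A treatment bridge is $q_t=2\,\mathbf 1(\zeta=1)/P(A\mid\zeta=1)$, with $q_s=1$ for $s\ne t$. From stage $t$ on, the treated weight equals $\ell$ with probability $1/\ell$ and is otherwise zero. All other weights lie in $[0,8/3]$ and have mean one. Hence both policies satisfy (6.1) with $\kappa=1$.

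*Hiding a proxy.* Let $j\le m$ be unknown.

In case (a), set $W_t=\nu$ and $\eta=\zeta$. The proxy $Z_t$ consists of $m$ signs, the $j$th of which is $\eta$.

In case (b), set $Z_t=\theta\zeta$ and $\eta=\nu$. The proxy $W_t$ consists of $m$ signs, the $j$th of which is $\eta$.

In both cases the other $m-1$ signs are drawn from the law of $\eta$ given $L$, independently of each other and of everything else. Listing the bridges over all $(\theta,j)$ gives classes of the stated sizes, and Assumptions 2.1–2.2 hold.

*The observed law.* A direct calculation shows that $A$ is independent of $\zeta$, that $P(A=1)=2/\ell$, and that
$$\mathbb E(U\mid\zeta,A=1)=\frac\zeta2,\qquad\mu_\zeta:=\mathbb E(U\mid\zeta,A=0)=\frac12+\frac{2\,\mathbf 1(\zeta=-1)}{\ell-2}.$$
Given $A=1$, the triple $(\zeta,\nu,S')$ therefore has probabilities $\{1+g\zeta(\nu+S')/2\}/8$.

Let $O$ be the observation with the $m$ signs removed. Its law does not depend on $\theta$. In (a), this is because $(\nu,S')$ is uniform given $A=1$. In (b), it is because a joint sign change of $(\zeta,AS')$ preserves its law given $A$.

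In (a), $\mathbb E(\eta\mid L)=0$, and $\mathbb E(\eta\mid O)$ equals
$$\frac{g(\nu+S')}2\ \text{ if }A=1,\qquad\frac{g\nu(\mu_1-\mu_{-1})}{2+g\nu(\mu_1+\mu_{-1})}\ \text{ if }A=0.$$
In (b), $\mathbb E(\eta\mid L)=g/2$, and $\mathbb E(\eta\mid O)$ equals
$$\frac{g\zeta}{2+g\zeta S'}\ \text{ if }A=1,\qquad g\mu_\zeta\ \text{ if }A=0.$$
In both cases the two conditional means differ by at most $2g$ when $A=1$, and by at most $3g/\ell$ when $A=0$. Since $\ell\ge8$ and $g\le1/4$,
$$\chi:=\mathbb E\frac{\{\mathbb E(\eta\mid O)-\mathbb E(\eta\mid L)\}^2}{1-\{\mathbb E(\eta\mid L)\}^2}\le10\,\mathbb E\frac{g^2}\ell\le\frac{10}{16}\,a\,k_t^L(a)\le\frac{x_0}2.$$

*Testing.* Let $P_0$ keep the law of $O$ but draw all $m$ signs from the law of $\eta$ given $L$, conditionally independently of each other and of $O$. The likelihood ratio $dP_{\theta,j}/dP_0$ depends only on $O$ and the $j$th sign. Under $P_0$ it has conditional mean one given $O$, and second moment $1+\chi$. Ratios for different $j$ are conditionally independent given $O$. For the mixture $\bar P_\theta=m^{-1}\sum_jP_{\theta,j}^{\otimes n}$, it follows that
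$$\chi^2(\bar P_\theta,P_0^{\otimes n})=\frac{(1+\chi)^n-1}m\le\frac{\sqrt m-1}m\le\frac14.$$
Each mixture is thus within total variation $1/4$ of $P_0^{\otimes n}$. Any learner selects the wrong policy with average probability at least $1/4$, so its average regret is at least $R_tk_t^L(a)/32$. Since $\rho_t^L(x_0)\le3k_t^L(a)$, the claim follows. □

When $L_1=\dots=L_T$, we have $\rho^L\le R_1\rho_1^L$. In that case either bridge class alone forces the full minimax rate, at every horizon.

### 6.4. Adaptive upper bound

**Theorem 6.3** (Regret without calibration or nuisance remainders)**.** *Under Assumptions 2.1–2.2, with probability at least $1-\delta$, the learner (5.1) satisfies*
$$\mathrm{Reg}(\widehat\pi)\le C\min_{\lambda\in\mathcal G}\Big\{\frac x\lambda+K(\lambda)\Big\}+\epsilon_{\rm opt}.\tag{6.3}$$
*For $\mathcal G=\mathcal G_n$, on the same event,*
$$\mathrm{Reg}(\widehat\pi)\le C\rho(x)+\epsilon_{\rm opt}.$$

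*Proof.* On the event of Lemma 4.1, every $f\in\mathcal S$ satisfies
$$Pf-16Pf^2-26x\le P_nf-4P_nf^2-5x\le Pf.$$
Take $f=\lambda\Psi/12$, where $\Psi=\Psi^\lambda_{\pi,q,h}$. The expression in braces in (5.1) then lies between $P\Psi-\frac43\lambda P\Psi^2-312x/\lambda$ and $P\Psi$.

Choosing $h=h^\pi$ and applying Proposition 4.1(b) gives $\underline V(\pi)\le V(\pi)$ for every $\pi$. Choosing $q=q^\star$ and applying Proposition 4.1(c) gives
$$\underline V(\pi^\star)\ge V(\pi^\star)-C\{x/\lambda+K(\lambda)\}\qquad(\lambda\in\mathcal G).$$
Since $V(\widehat\pi)\ge\underline V(\widehat\pi)\ge\underline V(\pi^\star)-\epsilon_{\rm opt}$, (6.3) follows.

Now let $\mathcal G=\mathcal G_n$ and take any $\lambda>0$. If $1/(nR_1)\le\lambda\le1/R_1$, rounding $\lambda$ down to the grid at most doubles $x/\lambda+K(\lambda)$. If $\lambda<1/(nR_1)$, then $x/\lambda\ge R_1$. If $\lambda>1/R_1$, then Lemma 3.2 with $s=0$ and (2.1) give $K(\lambda)\ge R_1/4$. In the last two cases the bound $\mathrm{Reg}\le2R_1$ suffices. □

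**Corollary 6.1** (Minimax regret)**.** *For all $n$, $T$, $(b_t)$, $L$, $\kappa\ge1$ and $d\ge\log4$,*
$$c\,\rho^L(d/n)\le\mathfrak M_n(d)\le C\kappa\,\rho^L(d/n).$$

*Proof.* The lower bound is Theorem 6.1. Choose $\lambda$ with $d/(n\lambda)+K^L(\lambda)\le2\rho^L(d/n)$. If $\lambda>1/R_1$, then $K^L(\lambda)\ge R_1/2$ by (2.1), and any learner suffices. Otherwise use $\mathcal G=\{\lambda\}$ and maximize (5.1) exactly. The last penalty in (5.1) is then constant, so the learner does not depend on $\delta$. Thus (6.3) holds for this one learner at every $\delta$. Integrate over $\delta$ and use $K\le\kappa K^L$. □

To compare with [1], define for $0<x\le1$
$$r_\alpha(x)=\begin{cases}x^{\alpha/(1+\alpha)},&0<\alpha<1,\\\{x\log(e/x)\}^{1/2},&\alpha=1,\\x^{1/2},&\alpha>1.\end{cases}$$
Below, $X$ is uniform on $(0,1)$.

**Corollary 6.2** (Polynomial tails)**.**

*(a) Suppose $P(|\omega_t^\star|>u)\le c_tu^{-1-\alpha_t}$ for $u\ge1$. Let $\mathcal G=\mathcal G_n$ and $x\le1$. With probability at least $1-\delta$,*
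$$\mathrm{Reg}(\widehat\pi)\le\sum_tC_t'\,b_t\,r_{\alpha_t}(x)+\epsilon_{\rm opt},$$
*where $C_t'$ depends only on $(c_t,\alpha_t)$.*

*(b) Let $L_t=8X^{-1/\alpha}$ for all $t$. Every law in $\mathcal P(L,\kappa)$ has the tails in (a) with $\alpha_t=\alpha$. For $\log4\le d\le n$,*
$$\mathfrak M_n(d)\asymp R_1\,r_\alpha(d/n),$$
*with constants depending only on $(\alpha,\kappa)$.*

*Proof.* For $a\le1$, integrating the tail bounds $k_t(a)$ by a multiple of $a^{\alpha_t}$, $a\log(e/a)$ or $a$ in the three cases. Take $a=x^{1/(1+\alpha_t)}$, $\{x/\log(e/x)\}^{1/2}$ or $x^{1/2}$, respectively. This bounds $\rho_t(x)$ by a multiple of $r_{\alpha_t}(x)$. Part (a) follows from Theorem 6.3 and Lemma 6.1.

In (b), dividing (6.1) by $u$ gives the tail bound. The function $k_t^L$ has exactly the three orders above, so (6.2) gives $\rho_t^L\asymp r_\alpha$. Apply Lemma 6.1 and Corollary 6.1. □

Part (a) has the form of Theorem 6.2 in [1], with the calibration hypothesis, the nuisance remainders and the horizon factor removed. Part (b) shows that the logarithm at $\alpha=1$, absent from the lower bound of [1], is necessary.

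**Remark 6.1** (Neither the maximum nor the sum)**.** Let $0<\alpha<1$, $b_t=2^{-t}$ and $L_t=8\cdot2^{t(1+\alpha)/\alpha}X^{-1/\alpha}$. Then $k_t^L(a)\asymp\min\{1,2^{t(1+\alpha)}a^\alpha\}$. Suppose $r_\alpha(x)\le2^{-T}$. Every stage has
$$b_t\rho_t^L(x)\asymp R_t\rho_t^L(x)\asymp r_\alpha(x).$$
Also $K^L(\lambda)\asymp T\lambda^\alpha$ when $\lambda^\alpha\le2^{-T}$. Taking $\lambda=(x/T)^{1/(1+\alpha)}$ in (6.2) gives
$$\rho^L(x)\asymp T^{1/(1+\alpha)}\,r_\alpha(x).$$
The stagewise maximum is too small by a factor $T^{1/(1+\alpha)}$. The stagewise sum is too large by a factor $T^{\alpha/(1+\alpha)}$.

### 6.5. A fixed-horizon bound without the Markov condition

We now drop Assumptions 2.1–2.2. Write $\Phi_{\pi,q,h}=N_T(\omega)$ for the untapered score, and assume the following.

(i) Some $q^\star\in\mathcal Q$ satisfies $\mathbb E\Phi_{\pi,q^\star,h}=V(\pi)$ for all $\pi$ and $h$.

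(ii) For each $(\pi,q)$, some $h\in\mathcal H$ satisfies $\mathbb E\Phi_{\pi,q,h}=V(\pi)$.

(iii) For each $(\pi,q)$, $P(|\omega_t|>u)\le c_tu^{-1-\alpha_t}$ for $u\ge1$.

Conditions (i) and (ii) are the two extreme cases of the stagewise double robustness in Theorem 3.1 of [1], when the classes contain the bridges postulated there. Condition (iii) extends the tail assumption of [1] to all candidates.

Let $f^\lambda_{\pi,q,h}$ be $\lambda\Phi_{\pi,q,h}$ clipped to $[-1,1]$. Define $x$ by (4.4) for the class of these functions with $\lambda\in\mathcal G_n$. Let $\widehat\lambda$ be the largest grid point with $\sup_{\pi,q,h}P_n(f^\lambda_{\pi,q,h})^2\le7x$, or the smallest grid point if there is none. Let $\widehat\pi$ maximize $\sup_q\inf_hP_nf^{\widehat\lambda}_{\pi,q,h}/\widehat\lambda$ to within $\epsilon_{\rm opt}$.

**Proposition 6.1** (Nested proximal model)**.** *Assume (i)–(iii) and $x\le1$, and put $\alpha=\min_t\alpha_t$. With probability at least $1-\delta$,*
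$$\mathrm{Reg}(\widehat\pi)\le C'R_1r_\alpha(x)+\epsilon_{\rm opt},$$
*where $C'$ depends only on $T$ and the tail parameters.*

*Proof.* Let $\bar K(\lambda)=\sup_{\pi,q,h}\mathbb E\psi_\lambda(\Phi)$ and $\bar\rho=\inf_\lambda\{x/\lambda+\bar K(\lambda)\}$. Since $|\Phi|\le R_1(1+3\sum_t|\omega_t|)$, the tail calculation in Corollary 6.2 gives $\bar\rho\le C'R_1r_\alpha(x)$.

Let $\lambda_0$ be the largest grid point with $\lambda_0\bar K(\lambda_0)\le x$. If there is none, (6.2) at the smallest grid point gives $\bar\rho\ge R_1$, and the claim is trivial. Otherwise either $\lambda_0=1/R_1$ or $2\lambda_0$ violates the condition. By (6.2), $x/\lambda_0\le\max(R_1x,2\bar\rho)$.

Work on the event of Lemma 4.1. Since $P(f^{\lambda_0})^2\le x$ for every triple, we have $\widehat\lambda\ge\lambda_0$. The same lemma gives $P(f^{\widehat\lambda})^2\le25x$ and $|(P_n-P)f^{\widehat\lambda}|\le33x$. The clipping bias is at most
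$$\frac{P(|\Phi|>1/\widehat\lambda)}{\lambda_0}+\mathbb E(|\Phi|;|\Phi|>1/\lambda_0)\le\frac{26x}{\lambda_0}.$$
Hence $|P_nf^{\widehat\lambda}/\widehat\lambda-\mathbb E\Phi|\le59x/\lambda_0$ for all triples. By (i) and (ii), $\sup_q\inf_h\mathbb E\Phi_{\pi,q,h}=V(\pi)$. The regret is therefore at most $118x/\lambda_0+\epsilon_{\rm opt}$. Since $x\le r_\alpha(x)$, the claim follows. □

## 7. Discussion

Infinite-variance bridges cause no estimation remainder here because no bridge is estimated in norm. By Proposition 4.1(b), a wrong treatment bridge or a poor choice of $\lambda$ cannot inflate the criterion. The learner can therefore maximize over both, and only the true pair $(\pi^\star,q^\star)$ needs a tail analysis.

The price is that the entropy of the bridge classes enters at first order. Theorem 6.2 shows that this cannot be avoided under realizability alone. With further structure, such as well-posed bridge equations, cross-fitted methods can do better for very large nuisance classes.

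The results have other limits. We do not claim that (5.1) can be optimized in polynomial time, so $\epsilon_{\rm opt}$ is retained as in [1]. Rewards and outcome bridges are bounded. The two sides of Corollary 6.1 differ by the factor $\kappa$. Adapting to unknown tails adds $\log|\mathcal G_n|$, of order $\log\log n$, to $d$; this changes only constants when $d\ge\log\log n$.

## 8. Conclusions and future work

With a Markov latent state and realizable bridges, the pooled rate (1.1) governs proximal policy learning for every horizon, discount sequence and overlap profile. A tapered max–min learner attains it without knowing the tails. It remains open whether the sharp horizon dependence persists without the Markov condition, and whether the additive $\log\log n$ cost of adaptation can be removed.
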